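# On the Range of the Generalized f-Projection over Nonconvex Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the generalized $f$-projection $\pi_S^f$ is single-valued on a convex subset of the dual space and maps it onto $S$. We determine, up to piecewise linear homeomorphism, the compact polyhedra $S$ for which this can happen with a lower semicontinuous $f$: they are exactly the collapsible ones. Hence a continuous quadratic optimal transport map from a convex body onto a polyhedron forces that polyhedron to be collapsible. In Euclidean space, every compact polyhedron becomes prox-regular for a suitable convex, possibly nonsmooth, $f$, whereas the horn over it can do so only if the polyhedron is collapsible. The method also shows that finite star-shaped complexes and finite CAT(0) Euclidean complexes are collapsible after one barycentric subdivision.

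**2020 Mathematics Subject Classifications:** 49J52, 41A65, 57Q10, 05E45

**Key Words and Phrases:** generalized $f$-projection, prox-regularity, collapsible polyhedron, nonevasive complex

## 1. Introduction

The generalized projection $\pi_S$ originates with Alber [1], who defined it for closed convex subsets of uniformly convex and uniformly smooth Banach spaces. Li [2] carried it over to reflexive spaces, and Wu and Huang [3] added a function $f$ to obtain $\pi_S^f$. Nonconvex sets were treated by Bounkhel [4] and by Bounkhel and Bachar [5]. Al Tane and Lee [6] then showed, under hypotheses on the space and on $f$, that $\pi_S^f$ is single-valued and continuous on an open set $U^*$ precisely when its value function is $C^1$ there. They proposed to use the freedom in $f$ to enlarge the class of prox-regular sets.

This raises the question of which shapes such a projection can have as its image. If $U^*$ is the whole of $\mathbb R^n$, the Bunt–Motzkin theorem and its Bregman version [7] force convexity. (In infinite dimensions they do not [8].) We ask what replaces convexity when $U^*$ is an arbitrary convex set and $f$ is free.

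For compact polyhedra the answer is Whitehead's collapsibility. Theorem 1 shows that if a polyhedron is such an image, then the barycentric subdivision of each of its linear triangulations is nonevasive, hence collapsible. The theorem also covers finite unions of closed convex sets in Banach spaces, under a weak compactness assumption. Theorem 2 shows that every collapsible polyhedron occurs up to piecewise linear (PL) homeomorphism, already with $f=0$. In dimension at most two, for continuous $f$ and open $U^*$, the obstruction holds for every topological embedding (Theorem 3). Theorems 5 and 6 apply these ideas to prox-regularity for convex $f$ in Euclidean space.

The closest earlier results known to us are combinatorial. Chen, Frick and Shiu [9] proved that finitely many open convex sets with convex union have a collapsible nerve. This is a discrete model of our obstruction, but the preimage of a cell under $\pi_S^f$ need not be convex. Jeffs and Novik [10] showed that not every collapsible complex is such a nerve. A different relation between collapsibility and convexity, through median spaces, is due to van de Vel [13].

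Adiprasito and Benedetti [11] proved that convex complexes are collapsible after one barycentric subdivision. Towards a question of Goodrick, they proved the same for star-shaped complexes in $\mathbb R^d$ after $d-2$ subdivisions. In [12] they collapsed CAT(0) complexes with convex vertex stars. Theorem 4 replaces $d-2$ by one, and it removes the assumption on stars for Euclidean complexes at the cost of one subdivision.

## 2. Mathematical Preliminaries

Let $X$ be a real Banach space and $S\subset X$ a nonempty set. The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$ and is identified with its dual.

**Definition 1.** For $f:S\to\mathbb R$, put
$$V^f(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2+f(x),\qquad \varphi(x)=\tfrac12\big(\|x\|^2+f(x)\big).$$
The *generalized $f$-projection* $\pi_S^f(x^*)$ is the set of minimizers on $S$ of $V^f(x^*,\cdot)$, or equivalently of $\varphi-x^*$. We call $f$ *admissible* if it is bounded below and the sets $\{x\in S:\varphi(x)\le c\}$ are weakly compact.

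For compact $S$, admissible means lower semicontinuous. If $X$ is reflexive and $S$ is a finite union of closed convex sets, every continuous convex function on $X$ that is bounded below is admissible.

**Definition 2.** The set $S$ is a *range* if there are an admissible $f$ and a convex set $U^*\subset X^*$ such that $\pi_S^f$ is single-valued on $U^*$ and $\pi_S^f(U^*)=S$. It is a *stable range* if, in addition, $U^*$ can be chosen compact with $\pi_S^f$ single-valued on a neighbourhood of it.

Surjectivity is only a normalization, since replacing $S$ by the image does not change the projection on $U^*$. For compact $S$, a single-valued $\pi_S^f$ is automatically continuous.

**Definition 3.** Let $f:\mathbb R^n\to\mathbb R$ be convex. A closed set $S\subset\mathbb R^n$ is *$f$-prox-regular* at $\bar x\in S$ if $\pi_S^f$ is single-valued on a neighbourhood of $\partial\varphi(\bar x)=\bar x+\frac12\partial f(\bar x)$.

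For $f=0$ this is ordinary prox-regularity [14].

We also need some notions from PL topology (see [15]). All complexes are finite, and a *polyhedron* is a nonempty finite union of simplices.

(i) An *elementary collapse* removes a nonempty simplex that is properly contained in exactly one other simplex, together with that simplex. A complex is *collapsible* if such moves reduce it to a vertex. A polyhedron is collapsible if some linear triangulation of it is. This property is invariant under PL homeomorphisms.

(ii) A simplicial complex is *nonevasive* if it is a single vertex, or if it has a vertex whose link and deletion are both nonevasive. Cones are nonevasive, and nonevasive complexes are collapsible [16].

(iii) For a finite family $\mathcal T$ of nonempty sets, $\operatorname{sd}\mathcal T$ is the simplicial complex of its chains under inclusion. If $\mathcal T$ is the family of cells of a polytopal complex, this is the barycentric subdivision.

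(iv) The *stellar subdivision* of a complex $\mathcal N$ at a face $\rho$ with at least two vertices has one new vertex $w$. Its faces are the $\sigma\in\mathcal N$ with $\rho\not\subset\sigma$, together with $\sigma\cup\{w\}$ for those of them that satisfy $\sigma\cup\rho\in\mathcal N$.

(v) Every polyhedron $Q\subset|\mathcal N|$ becomes a subcomplex after finitely many stellar subdivisions. Indeed, write the simplices of $Q$ as intersections of closed half-spaces. For each bounding hyperplane in turn, subdivide every edge that crosses it at the crossing point. At the end, each simplex lies on one side of each hyperplane.

**Example 1.** Let $S=([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$ and $f(x)=4\max(|x_1|,|x_2|)$. On the $i$-th axis, $\varphi-\xi$ equals $\frac12t^2+2|t|-\xi_it$, which takes negative values only if $|\xi_i|>2$. Thus $\pi_S^f$ is single-valued on $\{|\xi_1|+|\xi_2|<4\}$, and it maps $\{|\xi_1|+|\xi_2|\le3\}$ onto $S$. The cross is therefore a stable range. It is $f$-prox-regular at the origin, where it is not prox-regular.

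**Example 2.** The dunce hat [17] and Bing's house with two rooms are contractible two-dimensional polyhedra. No triangulation of either admits an elementary collapse. By Theorem 1, neither is a range.

## 3. On $\pi_S^f(U^*)$ for $U^*$ a convex set

Suppose that $f$ is admissible and that $\pi=\pi_S^f$ is single-valued on a nonempty convex set $U^*$. Let $\mathcal G(U^*)$ be the family of functions
$$g=\max_{1\le i\le m}(\varphi-a_i)\quad\text{on }S,$$
where the $a_i$ are affine with linear parts in $U^*$. This family is closed under finite maxima, convex combinations and addition of constants. Since $\varphi$ grows at least quadratically, its members have weakly compact sublevel sets.

The first lemma combines a minimax argument with a motion along segments of functionals, a device also used in [6, Lemma 1].

**Lemma 1.** *Every $g\in\mathcal G(U^*)$ has exactly one minimizer on $S$. If $p\in\pi(U^*)$ is a local minimizer of $g$ on $S$ for the weak topology, then $p$ is that minimizer.*

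**Proof.** We begin with an observation. Let $g_0,g_1\in\mathcal G(U^*)$, and suppose that each $g_s=(1-s)g_0+sg_1$, $0\le s\le1$, has a unique minimizer $z_s$. Then $s\mapsto z_s$ is weakly continuous. Indeed, all $z_s$ lie in one sublevel set of $\varphi$, on which $g_1-g_0$ is bounded. So every weak cluster point of $z_s$ as $s\to s_0$ minimizes $g_{s_0}$.

For a probability vector $\lambda$, put $a_\lambda=\sum\lambda_ia_i$. Choose $\lambda$ maximizing the upper semicontinuous function $\lambda\mapsto\min_S(\varphi-a_\lambda)$. Let $\mu$ be the maximal value and $z$ the unique minimizer of $\varphi-a_\lambda$.

Fix $j$, and let $z_s$ minimize $\varphi-(1-s)a_\lambda-sa_j$. For $s>0$,
$$\mu\ge(1-s)(\varphi-a_\lambda)(z_s)+s(\varphi-a_j)(z_s)\ge(1-s)\mu+s(\varphi-a_j)(z_s).$$
Thus $(\varphi-a_j)(z_s)\le\mu$, and letting $s\downarrow0$ gives $(\varphi-a_j)(z)\le\mu$. Hence $g(z)\le\mu$. For $x\ne z$ we have $g(x)\ge(\varphi-a_\lambda)(x)>\mu$. This proves the first assertion.

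Now let $p=\pi(\xi)\neq z$ with $\xi\in U^*$, and let $p_s$ be the unique minimizer of $(1-s)(\varphi-\xi)+sg$. This is a weakly continuous path from $p$ to $z$. Since $p$ minimizes $\varphi-\xi$, we have $g(p_s)<g(p)$ whenever $p_s\ne p$. Let $s$ decrease to the last parameter at which $p_s=p$. It follows that $p$ is not a local minimizer. □

The next lemma is combinatorial. Sweeping a complex by a function with one minimum on each cell is an idea used in [11, 12]. Here each link met during the sweep is again described by a sublevel set in the same complex. We can therefore argue by induction on the number of cells, and no further subdivision is needed.

Let $\mathcal T$ be a finite family of nonempty sets, closed under nonempty intersections, with union $S$. For $g:S\to\mathbb R$ and $p\in S$, write
$$\mathcal T(g)=\{\tau\in\mathcal T:\inf_\tau g<0\},\qquad D_p(g)=\{\tau\in\mathcal T:p\in\tau,\ \inf_\tau g<g(p)\}.$$

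**Lemma 2.** *Let $\mathcal G$ be a family of functions on $S$ such that every $g\in\mathcal G$ has the following properties.*

*(a) It has exactly one minimizer on $S$ and exactly one on each member of $\mathcal T$.*

*(b) If $g(p)<0$ and $p$ is not the minimizer on $S$, then $D_p(g)$ is nonempty and equals $\mathcal T(g')$ for some $g'\in\mathcal G$.*

*Then $\operatorname{sd}\mathcal T(g)$ is nonevasive whenever $g\in\mathcal G$ and $\mathcal T(g)\ne\emptyset$.*

**Proof.** We use induction on the cardinality of $\mathcal T(g)$. Let $m_\tau$ be the minimizer of $g$ on $\tau$. List the distinct points $m_\tau$, $\tau\in\mathcal T(g)$, as $p_1,\dots,p_k$, with $g(p_1)\le\dots\le g(p_k)$. Then $p_1$ is the minimizer on $S$. Put
$$G_j=\{\tau:m_\tau=p_j\},\qquad \mathcal Q_j=G_1\cup\dots\cup G_j.$$
The smallest member $\sigma_j$ of $\mathcal T$ containing $p_j$ is the least element of $G_j$. In particular, $\operatorname{sd}\mathcal Q_1$ is a cone.

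Let $j\ge2$. Every $\rho\in\mathcal Q_j$ that is comparable with some $\tau\in G_j$ contains $p_j$, and hence $\sigma_j$. This is clear if $\rho\supset\tau$. If $\rho\subset\tau$, then $g(m_\rho)\le g(p_j)=\min_\tau g$, so $m_\rho=p_j$.

Delete the vertices $\tau\in G_j\setminus\{\sigma_j\}$ from $\operatorname{sd}\mathcal Q_j$ one at a time. By the preceding paragraph, each has as its link a cone with apex $\sigma_j$. Afterwards the link of $\sigma_j$ is $\operatorname{sd}D_{p_j}(g)$. The family $D_{p_j}(g)$ is contained in $\mathcal T(g)\setminus\{\sigma_j\}$, so this link is nonevasive by (b) and induction.

Deleting $\sigma_j$ leaves $\operatorname{sd}\mathcal Q_{j-1}$. Thus nonevasiveness passes from $\operatorname{sd}\mathcal Q_{j-1}$ to $\operatorname{sd}\mathcal Q_j$. Since $\mathcal Q_k=\mathcal T(g)$, the lemma follows. □

**Theorem 1.** *Let $\mathcal T$ be a finite family of nonempty closed convex subsets of a Banach space, closed under nonempty intersections. If its union $S$ is a range, then $\operatorname{sd}\mathcal T$ is nonevasive. In particular, a polyhedron that is a range is collapsible.*

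**Proof.** We apply Lemma 2 to $\mathcal G(U^*)$. Every point of $S$ is the strict minimizer of some $\varphi-\xi$. Hence $\varphi$ is strictly convex on each segment contained in $S$, and so is every $g\in\mathcal G(U^*)$. With weak compactness and Lemma 1, this gives (a).

Let $p$ differ from the minimizer of $g$. The members of $\mathcal T$ that miss $p$ have a weakly closed union. If $D_p(g)$ were empty, $p$ would therefore be a weak local minimizer, contrary to Lemma 1.

Write $p=\pi(\xi)$ with $\xi\in U^*$, and let $a$ be the affine function with linear part $\xi$ and $a(p)=\varphi(p)$. On each member of $\mathcal T$ that misses $p$, the function $\varphi-a$ has a positive minimum. Choose $\eta>0$ below all these minima, and put
$$g'=\max\{g-g(p),\ \varphi-a-\eta\}\in\mathcal G(U^*).$$
Then $\mathcal T(g')\subset D_p(g)$.

Conversely, let $\tau\in D_p(g)$ and choose $x\in\tau$ with $g(x)<g(p)$. By convexity on $\tau$, we have $g'((1-s)p+sx)<0$ for small $s>0$. This proves (b).

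Finally, $\mathcal T(g-c)=\mathcal T$ for a large constant $c$. □

We turn to the converse. Let $V$ be a finite set. For $\xi\in\mathbb R^V$, let $A(\xi)$ be the set of indices at which $\xi$ is largest. For a nonempty compact convex $K\subset\mathbb R^V$, put
$$\mathcal N(K)=\{\sigma\subset V:\sigma\subset A(\xi)\text{ for some }\xi\in K\}.$$
We call such a complex *representable*. It is the nerve of a convex cover of $K$, a closed analogue of the covers in [9, 10].

By compactness, there is $\delta>0$ such that
$$\{v:\xi_v\ge\max\xi-\delta\}\in\mathcal N(K)\qquad(\xi\in K).\tag{1}$$
Adding a small cube centred at $0$ to $K$ therefore leaves $\mathcal N(K)$ unchanged. After doing so and decreasing $\delta$, we may also assume that every nonempty face $\sigma$ has a *witness*: a point $\xi^\sigma\in\operatorname{int}K$ with $A(\xi^\sigma)=\sigma$.

The second operation below is the inverse of a strong collapse in the sense of Barmak and Minian [18].

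**Lemma 3.** *If $\mathcal N$ is representable, then so are*

*(i) every stellar subdivision of $\mathcal N$;*

*(ii) the complex $\mathcal N\cup(w*\mathcal L)$, where $w$ is a new vertex and the subcomplex $\mathcal L\subset\mathcal N$ is a cone.*

**Proof.** (i) Let the subdivided face $\rho$ have $k\ge2$ vertices. For small $\varepsilon>0$, let $K'$ be the graph over $K$ of the new coordinate
$$\xi_w=\varepsilon+\frac1k\sum_{v\in\rho}\xi_v.$$
Take $\xi'\in K'$ lying over $\xi\in K$, and put $\sigma=A(\xi')\setminus\{w\}\subset A(\xi)$. Then $\rho\not\subset\sigma$, since otherwise $\xi_w$ would exceed the maximum. If $w\in A(\xi')$, then $\xi_v\ge\max\xi-k\varepsilon$ for all $v\in\rho$, so $\sigma\cup\rho\in\mathcal N$ by (1). Hence $\mathcal N(K')$ is contained in the subdivision.

Conversely, let $\sigma\in\mathcal N$ with $\rho\not\subset\sigma$. If $\sigma$ is nonempty, the point over $\xi^\sigma$ has maximal set $\sigma$ for small $\varepsilon$. If $\sigma\cup\rho\in\mathcal N$, choose $u\in\rho\setminus\sigma$ and lower the $u$-th coordinate of $\xi^{\sigma\cup\rho}$ by $k\varepsilon$. The resulting point is in $K$, and the maximal set of the point over it contains $\sigma\cup\{w\}$.

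(ii) Let $v$ be an apex of $\mathcal L$, and put
$$K'=\operatorname{conv}\Big(\{(\xi,\xi_v-1):\xi\in K\}\cup\{(\xi^\sigma,\xi^\sigma_v):v\in\sigma\in\mathcal L\}\Big).$$
The generating points give all the required faces.

For $(\xi,t)\in K'$ we have $\xi\in K$ and $t\le\xi_v$, so $A(\xi,t)\setminus\{w\}=A(\xi)\in\mathcal N$. If $w\in A(\xi,t)$, then $t=\xi_v$, and $\xi$ is a convex combination of the listed witnesses. All of these are maximal at $v$. Hence $A(\xi)$ is the intersection of the faces used, and it belongs to $\mathcal L$. □

**Lemma 4.** *Every collapsible polyhedron is PL homeomorphic to a representable complex.*

**Proof.** A point is representable. Reversing an elementary collapse attaches a simplex along the union $Q$ of all its facets but one. Up to PL homeomorphism, this attaches $Q\times[0,1]$ along $Q\times\{0\}$. So it suffices to treat this operation for a representable $\mathcal N$ and a polyhedron $Q\subset|\mathcal N|$.

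By (v) of Section 2 and Lemma 3(i), we may assume that $Q$ is a subcomplex, with vertices $v_1,\dots,v_m$. Put $w_i=(v_i,1)$. The standard triangulation of $Q\times[0,1]$ is generated by the simplices
$$\{w_{i_1},\dots,w_{i_j},v_{i_j},\dots,v_{i_l}\},\qquad i_1<\dots<i_l,\quad 1\le j\le l,$$
where $\{v_{i_1},\dots,v_{i_l}\}$ is a face of $Q$.

Add $w_1,\dots,w_m$ in this order. A face containing $w_i$ and no later new vertex remains a face when $v_i$ is adjoined. So the link of $w_i$ at its stage is a cone with apex $v_i$, and Lemma 3(ii) applies. □

**Lemma 5.** *Let $\mathcal N$ be representable, and realize it as a union $S$ of faces of the standard simplex $\Sigma\subset\mathbb R^V$. Then $S$ is a stable range with $f=0$. On the relevant open convex set, $\pi_S^0$ is the metric projection onto $\Sigma$.*

**Proof.** After dilating $K$, assume that (1) holds with $\delta=5$. Put $W=K+(-2,2)^V$.

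The nearest point of $\Sigma$ to $\xi$ has coordinates $(\xi_v-c)_+$ for some $c\ge\max\xi-1$. For $\xi\in W$, its support belongs to $\mathcal N$ by (1). It therefore lies in $S$ and is the unique nearest point of $S$.

If $x$ lies in the face $\sigma$ of $S$, then $\xi^\sigma$ is normal to $\Sigma$ at $x$. So $x$ is the projection of $x+\xi^\sigma$. Thus the convex body $K+\Sigma\subset W$ is mapped onto $S$. □

We can now state the main result.

**Theorem 2.** *For a compact polyhedron $P$, the following are equivalent.*

*(i) $P$ is collapsible.*

*(ii) $P$ is PL homeomorphic to a polyhedron in some $\mathbb R^n$ that is a stable range with $f=0$.*

*(iii) $P$ is PL homeomorphic to a polyhedron $\nabla h(W)$, where $h$ is a differentiable convex function on an open convex subset $W$ of some $\mathbb R^n$.*

*(iv) $P$ is PL homeomorphic to a polyhedron in some Banach space that is a range.*

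**Proof.** Lemmas 4 and 5 show that (i) implies (ii). They also give (iii), because the projection onto $\Sigma$ is the gradient of the convex function $\frac12(|\cdot|^2-d_\Sigma^2)$. Clearly (ii) implies (iv).

Assume (iii). On $S=\nabla h(W)$, put
$$\varphi(x)=\sup_{\xi\in W}\big(\langle\xi,x\rangle-h(\xi)\big),\qquad f=2\varphi-|\cdot|^2.$$
Then $f$ is finite and lower semicontinuous. For $\xi\in W$, the minimizers of $\varphi-\xi$ are the subgradients of $h$ at $\xi$, so $\pi_S^f(\xi)=\{\nabla h(\xi)\}$. This gives (iv).

Theorem 1 shows that (iv) implies (i). □

In dimension at most two, even a wild embedding cannot avoid the obstruction.

**Theorem 3.** *Let $S$ be a range in a Banach space, with $f$ continuous and $U^*$ open. If $S$ is homeomorphic to a compact polyhedron $P$ of dimension at most two, then $P$ is collapsible.*

**Proof.** Let $\xi_0\in U^*$ and $g=\varphi-\xi_0$. We first show that every nonempty set $C=\{x\in S:g(x)<c\}$ is acyclic.

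Let $Z\subset C$ be compact and $\varepsilon>0$. Each point of $Z$ is the strict minimizer of some $\varphi-\xi$ on the compact set $S$. Hence $Z$ is covered by finitely many relatively open sets $W_i=\{\varphi<a_i\}\subset C$ of diameter less than $\varepsilon$, where $a_i$ is affine with linear part $\xi_i\in U^*$.

Take a subordinate partition of unity $(\lambda_i)$ on $Z$. Put $\xi(x)=\sum\lambda_i(x)\xi_i$ and $y(x)=\pi(\xi(x))$. Then
$$\sum_i\lambda_i(x)(\varphi-a_i)(y(x))\le\sum_i\lambda_i(x)(\varphi-a_i)(x)<0,$$
so $x$ and $y(x)$ lie in a common $W_i$. Since $C$ is homeomorphic to an open subset of a polyhedron, $y$ is homotopic in $C$ to the inclusion of $Z$ when $\varepsilon$ is small.

The points $\pi((1-s)\xi(x)+s\xi_0)$ have $g$-value at most $g(y(x))$, as in Lemma 1. They give a null-homotopy of $y$ in $C$. Thus $C$ is acyclic, and for large $c$ we see that $S$ is contractible.

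Identify $S$ with $P$, and collapse a triangulation as far as possible. If no triangle remains, the result is a tree without leaves, hence a point. Otherwise let $Q$ be the union of the remaining triangles. Every edge of $Q$ lies in at least two of them.

By Stegall's variational principle [19], a continuous function on a compact subset of a Banach space has arbitrarily small linear perturbations with a unique maximizer. So we can choose $\xi_0\in U^*$ such that $g$ has a unique maximizer $p$ on $Q$.

The link of $p$ in $Q$ contains a cycle. The cone over this cycle is a disc $D\subset Q$ representing a nonzero class in $H_2(S,S\setminus\{p\})$, because $\dim P\le2$. But $\partial D\subset C=\{g<g(p)\}$, so this class comes from $H_2(S,C)=0$. This is a contradiction. □

Caffarelli [20] showed that optimal transport onto a nonconvex target can be discontinuous. Theorem 2 identifies the polyhedral types that permit continuity.

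**Corollary 1.** *Let $\mu$ be an absolutely continuous probability measure whose support is a convex body $K\subset\mathbb R^n$. Let $\nu$ be a probability measure whose support is a polyhedron $S$. If the optimal map from $\mu$ to $\nu$ for the quadratic cost has a version $T$ that is continuous on $K$, then $S$ is collapsible. Every collapsible polyhedron arises in this way, up to PL homeomorphism and for some $n$.*

**Proof.** By Brenier's theorem [21] and continuity, there is a finite convex $h$ on $\mathbb R^n$ with $T(\xi)\in\partial h(\xi)$ for all $\xi\in K$. Also $T(K)=S$. Taking $\varphi=h^*$ on $S$ gives $\pi(\xi)=S\cap\partial h(\xi)$ for $\xi\in K$.

Monotonicity of $\partial h$ and continuity of $T$ give
$$\langle T(\zeta)-q,\kappa-\zeta\rangle\ge0\qquad(\zeta,\kappa\in K,\ q\in\partial h(\zeta)).\tag{2}$$
Suppose that $T(\eta)\in\partial h(\xi)$ with $\eta\ne\xi$. Then $h$ is affine on $[\xi,\eta]$. For $\zeta$ inside this segment, $T(\zeta)$ and $T(\eta)$ are subgradients at both $\zeta$ and $\eta$, and their difference is orthogonal to $\zeta-\eta$.

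Applying (2) at both points shows that this difference is orthogonal to $K-\zeta$, so it is zero. Letting $\zeta\to\xi$ gives $T(\eta)=T(\xi)$. Thus $\pi=T$ on $K$, and Theorem 1 applies.

For the converse, take $\mu$ uniform on the convex body of Lemma 5, and let $\nu$ be its image under the projection. □

Lemma 2 also gives the extensions of [11, 12] announced in the introduction.

**Theorem 4.** *Let $\mathcal T$ be a finite polytopal complex. Suppose either that its union $S$ is a star-shaped subset of $\mathbb R^d$, or that its cells are Euclidean and its length metric is CAT(0). Then $\operatorname{sd}\mathcal T$ is nonevasive.*

**Proof.** *Star-shaped case.* Let $\mathcal G$ consist of the strictly convex $g:\mathbb R^d\to\mathbb R$ that attain a negative minimum at a point $o\in S$ about which $S\cap\{g<0\}$ is star-shaped. Condition (a) of Lemma 2 is clear.

Let $p\in S\setminus\{o\}$ with $g(p)<0$. Choose an open ball $B\subset\{g<0\}$ about $p$ that meets only cells containing $p$, and in which $S$ agrees with $p+T$ for a cone $T$. For $v\in T$, $\lambda\ge0$ and small $s>0$, the point $p+s(v+\lambda(o-p))$ lies on a segment from a point of $S\cap B$ to $o$. Hence
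$$T+\mathbb R_+(o-p)\subset T.$$

Put $C=B\cap\{g<g(p)\}$. This open convex set contains $o'=p+s(o-p)\in S$ for small $s>0$. By the displayed inclusion, $S\cap C$ is star-shaped about $o'$. The cells meeting $C$ are exactly those of $D_p(g)$.

Let $\gamma$ be the gauge of $C-o'$, and put
$$g'(x)=\gamma(x-o')+\varepsilon|x-o'|^2-1.$$
The convex sets $\{g'<0\}$ contain $o'$ and exhaust $C$ as $\varepsilon\downarrow0$. So $g'\in\mathcal G$ and $\mathcal T(g')=D_p(g)\neq\emptyset$ for small $\varepsilon$. This proves (b). Now apply Lemma 2 to $|x-o|^2-R$, where $o$ is a star centre of $S$ and $R$ is large.

*CAT(0) case.* Straight segments in cells are local geodesics, hence geodesics, and squared distance functions are strictly convex [22]. Let $\mathcal G$ consist of all continuous functions that are strictly convex along geodesics. Condition (a) is clear.

If $p$ is not the minimizer of $g$, the geodesic from $p$ to the minimizer shows that $D_p(g)\ne\emptyset$. For small $\eta>0$, the function $g'=\max\{g-g(p),\,d(\cdot,p)^2-\eta\}$ gives (b). Apply Lemma 2 to $d(\cdot,p)^2-R$ with $R$ large. □

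## 4. On $f$-prox-regularity for $f$ a convex function

We first show that a convex $f$ can absorb every polyhedral singularity.

**Theorem 5.** *For every compact polyhedron $S\subset\mathbb R^n$ there is a piecewise affine convex $f$ such that $S$ is $f$-prox-regular at all its points.*

**Proof.** Take a simplex $\Sigma$ containing $S$ in its interior. By stellar subdivisions, make $S$ a subcomplex. One further barycentric subdivision, which is a sequence of stellar ones, ensures that $S$ meets each simplex in a face or not at all.

Stellar subdivisions preserve regularity of triangulations [23]. So there is a convex function $\theta$ on $\Sigma$ whose maximal domains of affinity are the top-dimensional simplices. Extend it to $\mathbb R^n$ as the maximum of its affine pieces, and put $f=2\theta$.

Let $\bar x\in S$ and $\xi\in\partial\theta(\bar x)$. The minimizers of $\theta-\xi$ on $\Sigma$ form a simplex $\tau$ containing $\bar x$, and $C=S\cap\tau$ is convex. For some $c>0$,
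$$(\theta-\xi)(x)-(\theta-\xi)(\bar x)\ge c\,d_C(x)\qquad(x\in S).$$
Indeed, it is enough to check this at the vertices, since $d_C$ is convex.

Let $|y-\bar x|<c$. Up to a constant, $\varphi-(y+\xi)$ equals $\theta-\xi+\frac12|\cdot-y|^2$. If $x'$ is the nearest point of $C$ to $x$, then
$$\tfrac12|x-y|^2-\tfrac12|x'-y|^2\ge\langle x'-y,x-x'\rangle\ge-|y-\bar x|\,d_C(x).$$
Hence all minimizers on $S$ lie in $C$, where strict convexity leaves only one. So $\pi_S^f$ is single-valued near each point $\bar x+\xi$ of $\partial\varphi(\bar x)$. □

The situation changes at a cusp. The *horn* over a nonempty compact set $P\subset\mathbb R^n$ is
$$H(P)=\{(t^2p,t):p\in P,\ 0\le t\le1\}\subset\mathbb R^{n+1}.$$

**Theorem 6.** *The horn $H(P)$ is $f$-prox-regular at $0$ for some convex $f:\mathbb R^{n+1}\to\mathbb R$ if and only if $P$ is a stable range. Consequently, a compact polyhedron has a PL homeomorphic copy whose horn has this property if and only if it is collapsible.*

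**Proof.** *Necessity.* Let $\pi=\pi_{H(P)}^f$ be single-valued on an open convex set $W\supset\partial\varphi(0)$. Let $K_0\times\{\zeta_0\}$ be the face of $\partial\varphi(0)$ on which the last coordinate is largest. Let $K$ be the closed $\varepsilon$-neighbourhood of $K_0$, and $U$ its open $2\varepsilon$-neighbourhood. Choose $\varepsilon$ so small that $U\times[\zeta_0-\varepsilon,\zeta_0+\varepsilon]\subset W$.

As $t\downarrow0$, the subgradients of $\varphi$ at $(t^2p,t)$ approach $K_0\times\{\zeta_0\}$, uniformly in $p\in P$. Indeed, their cluster points lie in $\partial\varphi(0)$, and monotonicity bounds their last coordinates below by $\zeta_0-O(t)$.

We can therefore choose $t_0\in(0,\frac12)$ such that, for $0<t\le2t_0$, these subgradients lie in $K\times[\zeta_0-\varepsilon/4,\zeta_0+\varepsilon/4]$. After decreasing $t_0$, the functions
$$t\mapsto\varphi(t^2p,t)-t^2\langle\xi,p\rangle-\zeta_0t\qquad(p\in P,\ \xi\in U)$$
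are $\varepsilon/2$-Lipschitz on $(0,2t_0]$.

Put $\varphi_0(p)=t_0^{-2}\varphi(t_0^2p,t_0)$, and fix $\xi\in U$. The function
$$g(x,t)=\varphi(x,t)-\langle\xi,x\rangle-\zeta_0t+\varepsilon|t-t_0|$$
belongs to $\mathcal G(W)$. If $p$ minimizes $\varphi_0-\xi$ on $P$, the Lipschitz bound makes $(t_0^2p,t_0)$ a local minimizer of $g$ on $H(P)$. This point lies in $\pi(W)$, because $\varphi$ has a subgradient in $W$ there. By Lemma 1, $p$ is unique.

Moreover, every $p\in P$ minimizes $\varphi_0-\xi$ for some $\xi\in K$, namely the first component of a subgradient of $\varphi$ at $(t_0^2p,t_0)$. Thus $P$ is a stable range for the continuous function $f_0=2\varphi_0-|\cdot|^2$.

*Sufficiency.* Let $\pi_0=\pi_P^{f_0}$ be single-valued on a bounded open convex set $U$, and let $K\subset U$ be compact and convex with $\pi_0(K)=P$. Put
$$\varphi_0=\tfrac12(|\cdot|^2+f_0),\qquad h(\eta)=\max_{p\in P}\big(\langle\eta,p\rangle-\varphi_0(p)\big).$$
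On $U$, the map $\pi_0$ is a continuous selection of $\partial h$, so $\nabla h=\pi_0$. After adding a constant to $f_0$, assume that $h\le0$ on $\overline U$.

For $A=K$ and $A=\overline U$, define the convex function
$$F_A(x,t)=\max_{\eta\in A}\big(\langle\eta,x\rangle-t^2h(\eta)\big).$$
Both functions equal $t^2\varphi_0(p)$ at $(t^2p,t)\in H(P)$. Take $f=2F_K$. Then $\partial\varphi(0)=K\times\{0\}$.

Given $(\xi,\zeta)$, let $(x,t)$ be the unique minimizer on the half-space $t\ge0$ of
$$\tfrac12(|x|^2+t^2)+F_{\overline U}(x,t)-\langle\xi,x\rangle-\zeta t.$$
It depends continuously on $(\xi,\zeta)$ and vanishes on $K\times\{0\}$. Near that set we therefore have $t\le1$ and $\xi-x\in U$.

The function $F_{\overline U}(\cdot,t)$ is the conjugate of $t^2h$ restricted to $\overline U$. Minimality in $x$ thus gives $x=t^2\nabla h(\xi-x)$, so $(x,t)\in H(P)$. Since $F_K=F_{\overline U}$ on $H(P)$, this point is the only element of $\pi_{H(P)}^f(\xi,\zeta)$.

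The last assertion follows from Theorem 2. □

For example, Theorem 3 and the proof above show that the horn over any homeomorphic copy of the dunce hat or of Bing's house fails to be $f$-prox-regular at its tip, whichever convex $f$ is chosen.

## 5. Conclusion

When $\pi_S^f$ is required to be single-valued only on a convex set of functionals, collapsibility takes the place of convexity. For compact polyhedra it is necessary, and it is sufficient up to PL homeomorphism. The same condition limits the extension of prox-regularity proposed in [6]: a convex $f$ removes every polyhedral singularity, but it can remove the singularity of a horn over a polyhedron only if that polyhedron is collapsible.

We have not determined which embeddings of a given collapsible polyhedron are ranges. Nor have we characterized, beyond Theorem 3, the compact spaces that are merely homeomorphic to ranges.

## References

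[1] Ya. I. Alber. Metric and generalized projection operators in Banach spaces: properties and applications. arXiv:funct-an/9311001, 1993.

[2] J. Li. The generalized projection operator on reflexive Banach spaces and its applications. *J. Math. Anal. Appl.*, 306:55–71, 2005.

[3] K.-Q. Wu and N.-J. Huang. The generalised f-projection operator with an application. *Bull. Austral. Math. Soc.*, 73:307–317, 2006.

[4] M. Bounkhel. Generalized projections on closed nonconvex sets in uniformly convex and uniformly smooth Banach spaces. *J. Funct. Spaces*, Article 478437, 2015.

[5] M. Bounkhel and M. Bachar. Generalised-prox-regularity in reflexive smooth Banach spaces with smooth dual norm. *J. Math. Anal. Appl.*, 475:699–729, 2019.

[6] A. Al Tane and S. K. Lee. On generalised f-projection operator over nonconvex set. *Eur. J. Pure Appl. Math.*, 18(4), Article 6846, 2025.

[7] H. H. Bauschke, X. Wang, J. Ye and X. Yuan. Bregman distances and Chebyshev sets. *J. Approx. Theory*, 159:3–25, 2009.

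[8] I. Bardamov and Y. Skvortsov. Nonconvex Chebyshev sets in real Hilbert spaces. arXiv:2612.13653, 2026.

[9] A. Chen, F. Frick and A. Shiu. Neural codes, decidability, and a new local obstruction to convexity. *SIAM J. Appl. Algebra Geom.*, 3:44–66, 2019.

[10] R. A. Jeffs and I. Novik. Convex union representability and convex codes. *Int. Math. Res. Not.*, 2021(9):7132–7158, 2021.

[11] K. Adiprasito and B. Benedetti. Barycentric subdivisions of convex complexes are collapsible. *Discrete Comput. Geom.*, 64:608–626, 2020.

[12] K. Adiprasito and B. Benedetti. Collapsibility of CAT(0) spaces. *Geom. Dedicata*, 206:181–199, 2020.

[13] M. van de Vel. Collapsible polyhedra and median spaces. *Proc. Amer. Math. Soc.*, 126:2811–2818, 1998.

[14] R. A. Poliquin, R. T. Rockafellar and L. Thibault. Local differentiability of distance functions. *Trans. Amer. Math. Soc.*, 352:5231–5249, 2000.

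[15] C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[16] J. Kahn, M. Saks and D. Sturtevant. A topological approach to evasiveness. *Combinatorica*, 4:297–306, 1984.

[17] E. C. Zeeman. On the dunce hat. *Topology*, 2:341–358, 1964.

[18] J. A. Barmak and E. G. Minian. Strong homotopy types, nerves and collapses. *Discrete Comput. Geom.*, 47:301–328, 2012.

[19] C. Stegall. Optimization of functions on certain subsets of Banach spaces. *Math. Ann.*, 236:171–176, 1978.

[20] L. A. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 5:99–104, 1992.

[21] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44:375–417, 1991.

[22] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[23] J. A. De Loera, J. Rambau and F. Santos. *Triangulations: Structures for Algorithms and Applications*. Springer, 2010.
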